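# Tower-Type and Tight Lower Bounds for Greedy Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy weights (Zhang, Lerer, and Brown 2022) weighs each regret matching iterate by line search, and is stated to reach an $O(1/\sqrt T)$-equilibrium for both external and internal regret. We study it with sampled actions. For internal regret, the statement is false for the algorithm as printed. In four-player identical-interest games, a fixed accuracy can require a number of iterations that is a tower of exponentials, of height linear in the number of actions. This holds under any weight floor and for every positive inertia constant, with the accuracy depending on that constant. Without a floor, greedy weights can also take time exponential in the number of players where uniform weights take logarithmic time. For external regret without a floor, the worst-case expected error with $n\ge3$ players and $m\ge3$ actions is $\Theta(\min\{1,\sqrt{nm/T}\})$.

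## 1 Introduction

Regret matching (Blackwell 1956; Hart and Mas-Colell 2000) is a standard way to approximate equilibria of large games, and its speed in practice depends on how its iterates are weighted (Tammelin 2014; Brown and Sandholm 2019). Zhang, Lerer, and Brown (2022), henceforth ZLB, proposed **greedy weights**, which gives each iterate the weight that minimizes the players' joint potential. They report their largest gains on random games for correlated equilibria. Their Theorem 1 states that the worst-case rate remains $O(1/\sqrt T)$, and its proof gives a constant polynomial in the numbers of players and actions.

The experiments suggest that this guarantee could be strengthened. We show that for external regret it is optimal up to a constant factor. This includes a factor $\sqrt n$ that is absent from each player's guarantee under uniform weights. For internal regret, we show that the guarantee fails, and that no elementary function of the size of the game can replace its constant.

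In our main construction, the line search makes the weights grow while the average regret stays large. Growing weights weaken the players' inertia, which is their only way out of a cycle. They therefore stay in the cycle longer, and the weights grow further. Each round of this feedback adds one exponential.

We know of no earlier lower bound for greedy weights. The closest results concern other algorithms. Anagnostides et al. (2025), building on Panageas et al. (2023), show that the iterates of regret matching can need $m^{\Omega(m)}$ steps to approach a Nash equilibrium of an identical-interest game. Average regret still vanishes at the usual rate there, whereas here it does not. We borrow their use of accumulated negative regret as a delay. Hart and Nisan (2018) show that deterministic algorithms need $2^{\Omega(n)}$ payoff queries to approximate a correlated equilibrium. This applies to the rule of ZLB with two actions, zero inertia and a fixed start, but not to the randomized algorithm. We also use two classical phenomena: the miscoordination of players who adjust simultaneously (Fudenberg and Kreps 1993), and the zigzagging of Frank–Wolfe line search (Canon and Cullum 1968).

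## 2 Notation and Background

A game has $n$ players, each with $m$ actions and a payoff function $u_i$ with values in $[0,1]$. It is an *identical-interest* game if all $u_i$ are equal. We write $v_+$ for the coordinatewise positive part of $v$. Towers are defined by $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{h+1}(x)=2^{\mathrm{tow}_h(x)}$.

### 2.1 Equilibria in Games

The *correlated equilibrium (CE) gap* of a distribution $p$ over joint actions is
$$\max_i\ \max_{f:[m]\to[m]}\ \mathbb E_{a\sim p}\big[u_i(f(a_i),a_{-i})-u_i(a)\big].$$
Restricting $f$ to constant maps gives the *coarse correlated equilibrium (CCE) gap*.

### 2.2 Regret Minimization

A joint action $a$ has an instantaneous regret vector $r(a)$. For external and internal regret respectively, its coordinates are
$$r_i(z)=u_i(z,a_{-i})-u_i(a),\qquad r_i(z',z)=\mathbf 1[a_i=z']\,\big(u_i(z,a_{-i})-u_i(a)\big).$$
Given iterates $a^t$ with weights $w_t$, let $W=\sum_t w_t$ and $R=\sum_t w_t\,r(a^t)$. Let $\bar\pi^T$ be the weighted empirical distribution of $a^0,\dots,a^T$. The potential is $\phi(v)=\|v_+\|_2^2$, summed over all players.

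The players draw their next actions independently, by one of three rules.

1. **External regret matching.** Player $i$ plays $z$ with probability proportional to $R_{i,+}(z)$, or uniformly if she has no positive regret.
2. **The ZLB rule** for internal regret. A player whose last action was $z'$ moves to $z\ne z'$ with probability
$$\frac{R_{i,+}(z',z)}{\alpha+\sum_{z''}R_{i,+}(z',z'')},$$
and otherwise repeats $z'$. ZLB use the inertia constant $\alpha=10^{-10}$. When $\alpha=0$ we read $0/0$ as $0$.
3. **The original Hart–Mas-Colell rule.** The same move has probability $R_{i,+}(z',z)/(\mu W)$, for a constant $\mu>m-1$.

## 3 Greedy Weights

Algorithm 1 of ZLB draws $a^0$ at random, which we take to mean uniformly, and sets $W=1$ and $R=r(a^0)$. Each later iteration samples $a^t$, computes $r=r(a^t)$, and gives it a weight minimizing
$$F(w)=\phi\!\left(\frac{R+wr}{W+w}\right).$$
We take the smallest minimizer $w^*\in[0,\infty]$. If $w^*=\infty$, the algorithm restarts from $a^t$. By greedy weights *with a floor* we mean any rule that uses the history so far to pick a weight $w\ge w^*$, finite whenever $w^*$ is. This includes the floor $W/(2t)$ that ZLB use in two-player zero-sum games. They use no floor in general-sum games.

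Our proofs use the line search through one elementary fact.

**Lemma 1.** Let
$$H(w)=\langle (R+wr)_+,r\rangle-\frac{\phi(R+wr)}{W+w}=\frac{\langle (R+wr)_+,\,Wr-R\rangle}{W+w}.$$
Then $H<0$ on $[0,w^*)$ and $H\ge0$ on $[w^*,\infty)$. If $0<w^*<\infty$, then $H(w^*)=0$.

*Proof.* $F$ is a convex, continuously differentiable function of $w/(W+w)$, and $F'(w)=2H(w)/(W+w)^2$. ∎

The convergence argument of ZLB, read in expectation, gives the following.

**Proposition 2 (after ZLB).** Suppose the sampling rule satisfies Blackwell's condition: $\mathbb E\langle R_+,r\rangle\le0$, conditionally on the past. Then after $T$ iterations of greedy weights, $\mathbb E\,\phi(R/W)\le nm/(T+1)$.

*Proof.* Let $f_t$ be $\phi(R/W)$ after iteration $t$. Since $\|r\|_2^2\le nm$, we have $f_0\le nm$. Comparing $w^*$ with the weight $W/t$ gives $\mathbb E f_t\le (t^2\,\mathbb E f_{t-1}+nm)/(t+1)^2$. The claim follows by induction. ∎

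External regret matching satisfies Blackwell's condition. So does internal regret matching if each player samples from a distribution that balances her regret matrix (Hart and Mas-Colell 2000). Rules 2 and 3 make only one transition from the previous action, and they do not satisfy it. The proof in ZLB nevertheless invokes a one-step potential inequality that requires the condition. This is the step that fails.

ZLB also describe a safeguard against overflow, which rescales the stored regrets whenever a weight exceeds $1$. Under rule 2, this leaves the algorithm unchanged only if $\alpha$ is rescaled too. Theorem 1 below concerns Algorithm 1 as printed, in exact arithmetic, and does not cover rescaling with $\alpha$ held fixed. In the runs that prove Theorems 2–4 no weight exceeds $1$, so the safeguard is never triggered.

## 4 Lower Bounds

We state each result and describe its game. The proofs are in the Appendix.

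### 4.1 Cooperative Games

**Theorem 1.** Let $\alpha>0$ and $0<\epsilon\le1/16$ satisfy $\alpha\epsilon\ln(1/\epsilon)\le10^{-6}$. Let $h\ge0$ be an integer, and put
$$\delta=\frac{600\,\alpha\epsilon}{\mathrm{tow}_h(1/\epsilon)^2}.$$
There is a four-player identical-interest game with $m=20(h+4)$ actions in which greedy weights with the ZLB rule, with or without a floor, behaves as follows. For every $T\ge1$, with probability at least $0.9\,T^{-\delta}$, all of $\bar\pi^0,\dots,\bar\pi^T$ have CE gap greater than $\epsilon$.

In particular, with probability above $0.8$ the algorithm needs more than $\mathrm{tow}_{h+1}(1/\epsilon)$ iterations to reach gap $\epsilon$. The game does not depend on $T$, so the expected gap is not $O(1/\sqrt T)$ even with a game-dependent constant.

Tall towers use very finely spaced payoffs, but the failure does not need them. Take $\alpha=10^{-10}$, $\epsilon=1/16$ and $h=0$. All payoffs are then multiples of $2^{-12}$, and with probability above $0.8$ the gap still exceeds $1/16$ after $10^{10^9}$ iterations.

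**The game.** Let $S=h+3$. Players 1 and 2 are *clocks*, and players 3 and 4 are *timers*. Each action of a timer has a level. Player 3 has one action at each level $1,\dots,\lceil S/2\rceil$, and player 4 has one at each level $1,\dots,\lfloor S/2\rfloor$. All their other actions have level $0$.

A joint action is in *stage* $s\in\{0,\dots,S\}$ if the timers' levels are $(\lceil s/2\rceil,\lfloor s/2\rfloor)$. The common payoff is
$$u(a)=\begin{cases}b_s+c_s\,\mathbf 1[a_1=a_2]&\text{if $a$ is in stage $s$,}\\0&\text{if $a$ is in no stage.}\end{cases}$$
The coordination bonuses are $c_0=0$ and $c_s=\epsilon(1+2^{1-s})$ for $s\ge1$. The base payoffs are $b_s=\beta_0+\dots+\beta_{s-1}$, where
$$\beta_0=\tfrac12,\qquad\beta_1=\epsilon,\qquad\beta_s=L_s^{-3}\ \ (2\le s<S),\qquad L_s=\mathrm{tow}_{s-2}(1/\epsilon).$$

Miscoordinated clocks keep exchanging actions until one of them repeats an action by inertia. The bonus shrinks from one stage to the next, so miscoordination in the current stage looks slightly better than miscoordination in the past. The line search therefore keeps adding weight to it.

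Suppose a stage starts with total weight $V$. After $j$ iterations of that stage, the probability of a repeat is of order $1/(Vj)$, ignoring factors that depend on $\alpha,\epsilon,s$. The stage can thus last for a time exponential in $V$, and the next stage starts with exponentially more weight.

### 4.2 Games with Many Players

Theorem 1 uses an almost periodic cycle, so one might try to repair the algorithm by adding laziness. In the *$\lambda$-lazy* ZLB rule, each player repeats her action with probability $\lambda$ and otherwise follows rule 2. This is not enough, and here the greedy weighting is itself responsible for the failure.

**Theorem 2.** There is a constant $c>0$ such that, for all large $n$ divisible by $4$, some $n$-player game with two actions per player has the following properties. They hold under the $\lambda$-lazy ZLB rule for all $\lambda\in[0,1/2]$ and $\alpha\in[0,10^{-9}]$.

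- **(a)** With greedy weights and no floor, with probability at least $1-e^{-cn}$, the CE gap is at least $1/2000$ for all $T\le e^{cn}$.
- **(b)** With uniform weights, with probability at least $1-2/n$, the CE gap is at most $(3\ln n+3)/T$ for all $T\ge1$.

**The game.** The actions are $0$ and $1$. Split the players into groups $G_1,\dots,G_4$ of size $k=n/4$. A group is *on* if more than $3/5$ of its members play $1$. Let $\eta=10^{-3}$. The table gives each player's gain $g$ from playing $1$ rather than $0$. Action $1$ pays $g_+$ and action $0$ pays $(-g)_+$.

| | Phase A: $G_1$ off | Phase B: $G_1$ on, $G_2$ off | Phase C: both on |
|---|---|---|---|
| $G_1$ | $\eta$ | $\eta$ | $\eta$ |
| $G_2$ | $0$ | $2\eta$ | $2\eta$ |
| $G_3$ | $\eta$ | $-\eta^2$ | $1$ |
| $G_4$ | $-\eta^2$ | $\eta$ | $1$ |

Iterated strict dominance leaves only the all-ones profile. The first two iterates, however, give many players a tiny regret for having played $1$, so they keep leaving that action. Counting the later iterates would erase this regret, but greedy weights gives them weight zero.

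### 4.3 Coarse Correlated Equilibria

**Theorem 3.** For all $n,m\ge3$ and $T\ge1$, there is an $n$-player, $m$-action game with the following property. Under greedy weights with external regret matching and no floor, with probability at least $1/30$, player 1's average external regret after $T$ iterations is at least
$$10^{-3}\min\{1,\sqrt{nm/T}\}.$$

Together with Proposition 2, this shows that the worst-case expectation of the positive part of the CCE gap is $\Theta(\min\{1,\sqrt{nm/T}\})$.

Under uniform weights, the calculation in Proposition 2 applies to each player separately and bounds her expected average regret by $\sqrt{m/(T+1)}$. Greedy weights therefore needs $\Theta(n)$ times as many iterations to give a player the same guarantee.

**The game.** Put
$$K=\lfloor (n-1)/2\rfloor,\quad M=\lfloor m/3\rfloor,\quad b=\min\Big\{1,\tfrac1{200}\sqrt{MK/T}\Big\},\quad \eta=\frac{b}{\sqrt{MK}}.$$
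Player 1 receives $b$ for one *good* action and $0$ for the others. The other players form $K$ pairs, and a leftover player always receives $0$. Each paired player has $M$ copies of heads and $M$ copies of tails, called *coin* actions. Her remaining actions are *idle* and always pay $0$.

- If player 1 does not play the good action, a coin action pays $\eta$ against an idle partner and $0$ otherwise.
- If player 1 plays the good action, each pair plays matching pennies with payoffs in $\{0,1\}$. A coin action then pays $0$ against an idle partner.

Player 1 corrects her initial mistake at once, so her average regret is $b/W$. The pairs give the potential curvature of order $nm$, which keeps the weights small.

### 4.4 A Fixed Three-Player Game

The game in Theorem 3 depends on $T$, and Theorems 1 and 2 rely on the form of the ZLB rule. One small game gives lower bounds at all horizons for all three rules.

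Player 1 receives $1/10$ for action $1$ and nothing for action $0$. If she plays $1$, players 2 and 3 play matching pennies with payoffs in $\{0,1\}$. Otherwise they receive nothing.

**Theorem 4.** Run greedy weights without a floor in this $2\times2\times2$ game. For every $T\ge1$, with probability at least $1/4$, the CE and CCE gaps of $\bar\pi^T$ are at least

- $\frac1{10}(1+T)^{-1/2}$ under external regret matching;
- $\frac1{10}(6+T/\alpha)^{-1/3}$ under the ZLB rule, for every $\alpha>0$;
- $\frac1{10}(8+2T)^{-1/4}$ under the original Hart–Mas-Colell rule, for every $\mu>1$.

Returning to the original Hart–Mas-Colell rule therefore does not restore the rate $O(1/\sqrt T)$.

## 5 Conclusions and Future Work

Greedy weights keeps the rate $1/\sqrt T$ when every iteration satisfies Blackwell's condition. For external regret matching without a floor, we have determined its worst case up to a constant factor. With inertial rules the guarantee fails, and for the printed algorithm it fails by a tower of exponentials. Sampling from the balancing distribution restores it. These are worst-case results, and they do not conflict with the speedups that ZLB observed on random games and Diplomacy.

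Two questions remain. We have no upper bound to match Theorem 1. Also, Theorem 1 allows a floor and Theorem 2 allows laziness, but neither covers the two together. It is open whether that combination has a polynomial guarantee.

## Appendix A: Proof for Theorem 1

For $s\ge2$ we have $L_s\ge\max\{2^{s+2},1/\epsilon\}$. Hence all payoffs lie in $[0,1]$. Setting $\beta_S=0$, we also have
$$\beta_s\le\epsilon^2\,2^{-s-2}\qquad(2\le s\le S).\tag{1}$$

With probability at least $1-(S+1)/m=0.95$, both timers start at level $0$ and the clocks start at distinct actions $(p,q)$. Condition on this event.

A *slip* occurs when a clock repeats the action it played in an iteration of some stage $s\ge1$. We describe the run before the first slip. Let $U_s$ be the total weight of stage $s$, and let $V_s=U_0+\dots+U_{s-1}$.

**The shape of the run.** Suppose the clocks differ and the stage is $s<S$. Exactly one deviation by a timer is profitable: the move to stage $s+1$, which gains $\beta_s$. Every other deviation by a timer leads to stage $s$, stage $s-1$, or no stage. The stages are therefore visited in order, and a timer never returns to an action it has left. Among the regrets out of the timers' current actions, only the regret for the forward move can be positive.

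A clock's only profitable deviation is to the other clock's action. So from stage 1 onward the clocks alternate between $(p,q)$ and $(q,p)$, and
$$R_1(p,q)=R_2(q,p),\qquad R_1(q,p)=R_2(p,q).$$
After an iteration, let $x$ be whichever of these two values belongs to the actions just played, and let $y$ be the other. The probability of a slip at the next draw is at most $2\alpha/x$. Player 1 gains $(x+y)/W$ by exchanging $p$ and $q$, so the CE gap is at least that large.

**Stages 0 and 1.** In stage 0, the only nonzero instantaneous regret is player 3's regret of $1/2$ for moving forward. The joint action repeats, with CE gap $1/2$, until she moves. She does so almost surely, and $V_1\ge1$.

In the first iteration of stage 1, the positive coordinates of $r$ are $2\epsilon,2\epsilon,\epsilon$, and $R$ and $r$ have disjoint supports. Thus $H(w)$ has the sign of $9\epsilon^2V_1w-V_1^2/4$. By Lemma 1, the chosen weight satisfies
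$$w\ge \frac{V_1}{36\epsilon^2}\ge7V_1 .$$
The CE gap is then at least $\frac78\cdot2\epsilon>\epsilon$.

Each clock now has regret at least $1/(18\epsilon)$, and player 4 has regret at least $1/(36\epsilon)$. Except with probability $72\alpha\epsilon$, all three move at the next draw. In that case stage 2 starts with
$$U_1\ge\frac1{36\epsilon^2},\qquad V_2\ge8V_1.\tag{2}$$

**The later stages.** Let $2\le s<S$. The timer who can move forward reached its current action at the start of stage $s-1$. During that stage, the same deviation led to no stage and lost $b_{s-1}\in[1/2,1]$. Its positive regret during stage $s$ is therefore
$$\rho=\big(\beta_s(W-V_s)-b_{s-1}U_{s-1}\big)_+.\tag{3}$$
In stage $S$, put $\rho=0$. A stage can end only when $\rho>0$, so
$$U_s\ge \tfrac12L_s^3\,U_{s-1}\qquad(2\le s<S).\tag{4}$$

Throughout stage $s\ge2$ we have $x+y=c_sW+B_s$, where $B_s=\sum_{j<s}(c_j-c_s)U_j$. By (2),
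$$B_2=\epsilon V_2/2-2\epsilon V_1\ge\epsilon V_2/4.$$
For $s\ge3$ we have $B_s=B_{s-1}+\epsilon2^{1-s}V_s$. Hence
$$B_s\ge\epsilon\,2^{-s}V_s\qquad(s\ge2).\tag{5}$$
In particular $(x+y)/W\ge c_s>\epsilon$. So the CE gap exceeds $\epsilon$ at all times before the first slip.

**Lemma 3.** After the $j$-th iteration of a stage $s\ge2$,
$$W-V_s\ge(j-1)\,2^{-s-1}V_s\qquad\text{and}\qquad x\ge j\,\epsilon\,2^{-s-2}V_s.$$

*Proof.* The chosen weight is at least $w^*$, so Lemma 1 gives, after the update,
$$2c_sx+\beta_s\rho\ \ge\ \frac{2x^2+2y^2+\rho^2}{W}.$$
By (3),
$$\beta_s\rho-\frac{\rho^2}W=\frac\rho W(\beta_sW-\rho)\le\beta_s(\beta_sV_s+U_{s-1})\le2\beta_sV_s.$$
Also,
$$\frac{2x^2+2y^2}W\ge\frac{(x+y)^2}W=c_s(x+y)+B_s\frac{x+y}W\ge c_s(x+y)+c_sB_s.$$
Combining these inequalities with (1), (5) and $c_s\ge\epsilon$ yields
$$x-y\ \ge\ B_s-\frac{2\beta_sV_s}{c_s}\ \ge\ \epsilon\,2^{-s-1}V_s.\tag{6}$$

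The next iteration adds $c_sw$ to $y$ and exchanges the roles of $x$ and $y$. If it is in the same stage, (6) holds after it too. Then $c_sw\ge\epsilon2^{-s}V_s$, and so $w\ge2^{-s-1}V_s$. This proves the first claim, and it gives $W\ge j2^{-s-1}V_s$. The second claim follows from $x\ge(x+y)/2\ge\epsilon W/2$.

It remains to check, as part of the same induction, that $w^*$ is finite. Before each update we have $y\le x$, by (6) or because $y=0$ after stage 1. All bonuses are at most $2\epsilon$, so $y\le\epsilon W<c_sW$. The forward regret is at most $\beta_sW$. Therefore
$$\lim_{w\to\infty}H(w)=\langle r_+,Wr-R\rangle\ge2c_s(c_sW-y)>0.\qquad∎$$

**The probability of a slip.** By (2) and (4), $V_2\ge1/(36\epsilon^2)$, and $V_s\ge L_{s-1}^3/(72\epsilon^2)$ for $s\ge3$. Using $2^{s+1}\le L_{s-1}$ for $s\ge 3$, we obtain $\alpha2^{s+3}/(\epsilon V_s)\le\sigma_s$, where
$$\sigma_2=1152\,\alpha\epsilon,\qquad\sigma_s=\frac{288\,\alpha\epsilon}{L_{s-1}^2}\quad(s\ge3).$$
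By Lemma 3, the conditional probability of a slip after the $j$-th iteration of stage $s$ is at most $\sigma_s/j$.

For $2\le s<S$, let $N_s=\lceil L_s^4\rceil+1$. If the stage lasts $N_s$ iterations, then $W-V_s\ge2L_s^3V_s$, and (3) gives $\rho\ge V_s$. The timer then fails to move with probability at most $\alpha/V_s\le\sigma_s$. So the stage ends without a slip, except with probability at most
$$\sigma_s(2+\ln N_s)\le5\sigma_s\ln L_s.$$

Since $\ln L_s=L_{s-1}\ln2$ for $s\ge3$, the probability that any of stages $1,\dots,S-1$ goes wrong is at most
$$72\alpha\epsilon+5760\,\alpha\epsilon\ln\frac1\epsilon+\sum_{s\ge3}\frac{1000\,\alpha\epsilon}{L_{s-1}}\ \le\ 6000\,\alpha\epsilon\ln\frac1\epsilon\ \le\ 0.006.$$

Finally, $L_{S-1}=\mathrm{tow}_h(1/\epsilon)$, so $2\sigma_S\le\delta<10^{-5}$. Once stage $S$ is reached, the probability of no slip in its first $T$ draws is at least
$$\prod_{j=1}^T\Big(1-\frac{\sigma_S}j\Big)\ge e^{-2\sigma_S(1+\ln T)}\ge0.99\,T^{-\delta}.$$
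The theorem follows because $0.95\cdot0.994\cdot0.99>0.9$. ∎

## Appendix B: Proof for Theorem 2

Here "with high probability" means with probability $1-e^{-\Omega(k)}$, uniformly in $\alpha$ and $\lambda$. Each such claim follows from Hoeffding's inequality.

If a player's regret for switching is at least $\eta^2/5$, her switching probability lies in
$$[\,0.995(1-\lambda),\ 1-\lambda\,],\tag{7}$$
and in particular exceeds $0.49$. A player with no positive regret for switching stays. Members of $G_1$ and $G_2$ never leave action $1$, because their gains are nonnegative.

**Iterations 0 and 1.** With high probability, between $0.49k$ and $0.51k$ members of each group start at $0$. Then $a^0$ is in phase A. The players with positive regret are the members of $G_1$ and $G_3$ at $0$, and the members of $G_4$ at $1$. With high probability, at least $0.23k$ players switch in each of these three groups. Then $a^1$ is in phase B.

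Write $r^t=r(a^t)$. In iteration 1, $H(w)$ has the sign of
$$\eta^{-2}\langle(r^0+wr^1)_+,\,r^1-r^0\rangle.$$
For $w\in[1/5,1]$, the nonzero contributions of individual players are as follows.

| Group | $(a_i^0,a_i^1)$ | Contribution |
|---|---|---|
| $G_1$ | $(0,1)$ | $-1$ |
| $G_2$ | $(0,0)$ | $4w$ |
| $G_3$ | $(0,1)$ | $-1+w\eta^2$ |
| $G_3$ | $(0,0)$ | $-(1-w\eta)(1+\eta)$ |
| $G_4$ | $(1,0)$ | $w-\eta^2$ |
| $G_4$ | $(0,0)$ | $(w-\eta)(1+\eta)$ |

Let $n_j$ count the members of $G_j$ that the table covers. The sum is within $0.01k$ of $w(4n_2+n_4)-n_1-n_3$. Moreover,
$$n_1\in[0.23k,0.51k],\qquad n_2,n_3\in[0.49k,0.51k],\qquad n_4\le k.$$
So the sum is negative at $w=1/5$ and positive at $w=1$. By Lemma 1, $1/5<w_1\le1$.

The members of $G_2$ at $0$ now have regret $2\eta w_1$. With high probability, at least $0.23k$ of them switch. Every iterate from $a^2$ onward is then in phase C. This conclusion also holds under uniform weights.

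**Part (a).** Let $J_3\subseteq G_3$ and $J_4\subseteq G_4$ be the players who switched in iteration 1. After that iteration, each of them has
$$R_i(0,1)\ge\eta/5,\qquad R_i(1,0)\ge\eta^2/5.$$
Every member of $G_3\cup G_4$ has $R_i(1,0)\le\eta^2$. The line search does not increase $\phi(R/W)$, so $\phi(R)/W\le2\phi(r^0)\le3k\eta^2$.

Consider a phase C profile in which $Z$ members of $J_3\cup J_4$ play $0$. The groups $G_1$ and $G_2$ contribute nonnegative terms to $\langle R_+,r\rangle$, so
$$H(0)\ge Z\eta/5-2k\eta^2-3k\eta^2.$$
This is positive when $Z>k/40$, and such a profile receives weight zero.

Now consider the process in which $R$ is frozen after iteration 1. It agrees with the real run up to the next nonzero weight. In it, the members of $J_3\cup J_4$ follow independent two-state Markov chains whose switching probabilities lie in (7). Each chain has stationary mass $\pi\ge0.498$ on action $0$ and second eigenvalue $\nu\le0.005$.

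- After an even number $\tau$ of steps, a member of $J_4$ plays $0$ with probability $\pi+(1-\pi)\nu^\tau\ge0.49$.
- After an odd number $\tau$ of steps, a member of $J_3$ plays $0$ with probability $\pi(1-\nu^\tau)\ge0.49$.

At every time, one of the two sets therefore contributes at least $0.11k$ to $Z$ in expectation. Hence $\Pr[Z\le k/40]\le e^{-k/100}$. By a union bound, with high probability all weights in iterations $2,\dots,\lfloor e^{k/200}\rfloor$ are zero. Throughout this time, each member of $J_3$ has $R_i(0,1)/W\ge\eta/2=1/2000$.

**Part (b).** Under uniform weights, consider any iteration $t\ge2$. A player who plays $1$ has $R_i(1,0)\le0$ afterwards and never switches again. A player who plays $0$ has $R_i(0,1)\ge\eta$ afterwards and switches with probability at least $0.49$.

Let $j=\lceil3\ln n\rceil$. Except with probability $e^{-\Omega(n)}+n(0.51)^j\le2/n$, everyone plays $1$ from iteration $j+2$ onward. That profile is a Nash equilibrium, so the CE gap is at most $(j+2)/(T+1)$. ∎

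## Appendix C: Proof for Theorem 3

**Matching pennies.** Number the outcomes HH, HT, TT, TH as $0,1,2,3$, with the matching player listed first. Let $d_1$ and $d_3$ be her cumulative regrets for tails and heads. Let $d_0$ and $d_2$ be her opponent's regrets for tails and heads. With indices modulo $4$,
$$\text{outcome $j$ with weight $w$ adds $w$ to $d_j$ and subtracts $w$ from $d_{j+1}$.}\tag{8}$$
The other two regrets do not change, so $\sum_jd_j$ is conserved.

**The start.** Call a pair *live* if both members start idle, and let $k$ be the number of live pairs. Since $\mathbb Ek\ge K/9$ and $k\le K$, we have $\Pr[k\ge K/18]\ge1/17$. Independently, player 1 starts away from her good action with probability at least $2/3$. Both events hold with probability at least $1/30$. We show that the regret bound then holds for every sequence of later samples.

From iteration 1 onward, player 1 plays the good action, and her only positive regret is $b$.

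In a live pair, every coin action starts with regret $\eta$. Idle actions never have positive regret, and the action just played keeps its positive regret. So a live pair plays only coin actions from iteration 1 onward. It follows (8) with $\sum_jd_j=4\eta$, and it contributes $M\sum_j(d_j)_+^2\ge4M\eta^2$ to $\Phi:=\phi(R)$.

The remaining players start with no positive regret. Thus at all times
$$\Phi\ge\Phi_0=b^2+4Mk\eta^2,\qquad\text{where }\Phi_0\le5b^2\text{ is the initial value.}\tag{9}$$

**Curvature.** Suppose for contradiction that $W$ reaches $1.01$ within $T$ iterations. Add each weight continuously, and stop at the moment when $W=1.01$. By Lemma 1, $H\le0$ along this path, so $\Phi/W^2$ does not increase. With derivatives taken in the weight being added,
$$\Phi\le1.0201\,\Phi_0,\qquad\Phi'=2\langle R_+,r\rangle\le2\Phi/W\le2W\Phi_0\le10.1\,b^2.\tag{10}$$

Call a live pair *flat* at a point of the path if both of its moving regrets $d_j,d_{j+1}$ are nonpositive. Its other two regrets then sum to at least $4\eta$, so it contributes at least $8M\eta^2$ to $\Phi$. If half the live pairs were flat, we would have
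$$\Phi-\Phi_0\ge2Mk\eta^2\ge b^2/9\ge\Phi_0/45,$$
contradicting (10). Each live pair that is not flat contributes at least $2M$ to $\Phi''$. Hence $\Phi''\ge Mk$ almost everywhere on the path.

**Summing the steps.** Let $w_t$ be the weight added in iteration $t$, with the last one truncated, and let $\Phi_t$ be the resulting potential. Strong convexity and (10) give
$$\Phi_{t-1}\ge\Phi_t-10.1\,b^2w_t+\tfrac12Mk\,w_t^2.$$
Sum over $t$, and use (9) and the Cauchy–Schwarz inequality:
$$\frac{Mk}{2T}\Big(\sum_tw_t\Big)^2\le\frac{Mk}2\sum_tw_t^2\le10.1\,b^2\sum_tw_t.$$
Thus $\sum_tw_t\le364\,Tb^2/(MK)<0.01$, a contradiction.

So $W<1.01$ after $T$ iterations, and player 1's average regret exceeds $b/1.01$. Since $MK\ge nm/20$, this is at least $10^{-3}\min\{1,\sqrt{nm/T}\}$. ∎

## Appendix D: Proof for Theorem 4

With two actions, the internal regret for moving to an action equals the external regret for that action. The two potentials therefore coincide.

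Condition on player 1 starting at $0$, which has probability $1/2$. While she stays there, $H\equiv0$ and the weights are zero. Once she plays $1$, she never switches back. Her average regret is always $1/(10W)$, so it suffices to bound $W$.

**The weights are small.** The pair follows (8), starting from $d=0$. Put $g_j=(d_j)_+-(d_{j+1})_+$. While weight is added to outcome $j$,
$$H=g_j-\Phi/W,\qquad\Phi=0.01+\sum_\ell(d_\ell)_+^2,$$
and no $g_\ell$ with $\ell\ne j$ increases.

The regrets $d_\ell$ sum to zero, so one of them is nonpositive. Going around the cycle from that one shows that
$$\max_\ell g_\ell\le\tau\quad\Longrightarrow\quad -6\tau\le d_j\le3\tau,\quad\sum_\ell(d_\ell)_+\le6\tau,\quad\sum_\ell(d_\ell)_+^2\le14\tau^2.\tag{11}$$

Let $\theta=0.02$. As long as all $g_\ell\le\theta$, (11) gives $\Phi<\theta$. So $H$ would be positive if $g_j$ reached $\theta$, and the line search stops earlier. Hence all $g_\ell\le\theta$ forever. By Lemma 1, a positive step on outcome $j$ ends with $g_j=\Phi/W<\theta/W$.

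Let $P_j$ be the total weight of outcome $j$ since player 1 switched. Then $d_j=P_j-P_{j-1}$ and $W=1+\sum_\ell P_\ell$. By (11), $|P_j-P_\ell|\le6\theta$ for all $j,\ell$, so $|W-1-4P_j|\le0.36$.

While $P_j$ is unchanged, $W$ therefore grows by at most $0.72$ and less than doubles. It follows that $g_j\le2\theta/W$ after every iteration. Applying (11) again, the regrets and the next weight satisfy
$$d_j\le\frac{0.12}W,\qquad w\le\frac{0.36}W.\tag{12}$$
By convexity, one iteration increases $W^p$ by at most $(1.36^p-1)W^{p-2}$ for $p=2,3,4$.

**External regret matching.** Each iteration increases $W^2$ by at most $1$, so $W\le\sqrt{1+T}$.

**The inertial rules.** A repeated joint action receives weight zero, because the preceding line search ended with $H\ge0$. The iteration in which player 1 switches leaves $W\le1.36$.

After that, (12) bounds the probability that the joint action changes. It is at most $0.24/(\alpha W)$ under the ZLB rule, and at most $0.24/W^2$ under the original rule. Summing the expected increments gives, respectively,
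$$\mathbb E\,W^3\le3+\frac T{2\alpha}\qquad\text{and}\qquad\mathbb E\,W^4\le4+T.$$
By Markov's inequality, the stated bounds hold with conditional probability at least $1/2$, and hence with probability at least $1/4$. ∎
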